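# Planning with ternary variables and polytree causal graphs is NP-complete at depth log log N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how shallow a polytree causal graph can be while planning stays hard. For each fixed domain size $s\ge3$, plan existence is NP-complete on instances of size $N$ and depth $\log_{s-1}\log N$. It takes subexponential time once the depth is smaller by an amount that tends to infinity. Under the Exponential Time Hypothesis, the best exponent of a polynomial-time algorithm for depth $d$ is $2^{\Theta((s-1)^d)}$. Under the same hypothesis, we find the trade-off between depth and indegree, and we show that cost-optimal planning on directed trees with four-valued variables has a triply exponential dependence on the depth.

## 1 Introduction

The causal graph of a planning instance records which variables must be consulted in order to change which others. Polytrees, the directed graphs with no undirected cycle, are among its most studied shapes, because they contain both useful tractable classes and hard problems.

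Brafman and Domshlak gave polynomial-time algorithms for binary polytree instances of bounded indegree [3], and for instances of bounded tree-width in which each variable needs only a bounded number of changes [4]. Giménez [6] (see also [7]) proved that binary polytree planning without these restrictions is NP-complete. His reduction has one variable with many parents, followed by a long directed path that obliges it to change many times. He concluded that the two algorithms leave little room for improvement.

Later work showed that two features of this reduction cannot be made constant. For binary variables, bounding the number of prevail conditions gives a polynomial-time algorithm [9]. For any fixed domain size, so does bounding the *depth* $d$, the length of a longest directed path. This was proved, even for cost-optimal planning, by Bäckström, Jonsson and Ordyniak [2]. They bound the changes of a variable by a recursive comparison with prefix trees, an argument that costs one exponential per level. In the other direction, the examples we know of need a number of changes that is singly exponential in $d$ [5], and the hardness proofs for bounded domains [6, 8] use paths of polynomial length.

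Here we close this gap for every fixed domain size $s\ge 3$. The path in Giménez's reduction can be replaced by a polytree of depth $\log_{s-1}\log N$. Under the Exponential Time Hypothesis (ETH), this depth is optimal up to an *additive* constant. The reason is that the number of changes a variable may need is $2^{\Theta((s-1)^d)}$ (Theorem 3.7).

We then restrict the indegree. With indegree $\kappa\ge4$, plan existence is NP-hard at depth $O(\log\log N+\log N/\log\kappa)$, and under ETH at no depth of smaller order (Theorem 4.3). With operator costs and four values per variable, depth $O(\log\log N)$ suffices even at indegree one (Theorem 4.5).

Our tools come from the combinatorics of subwords. Lemmas 3.2 and 3.5 adapt a construction and a theorem of Karandikar and Schnoebelen [11, Section 3.1 and Theorem 3.7]. Our contribution is to show that a polytree can realize their extremal behaviour at every level, and to derive the resulting complexity bounds.

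## 2 Definitions

An *instance* has variables with at most $s$ values each, a total initial state, a partial goal state, and unary operators. The operator $\langle \mathbf{prv},\,v:a\to b\rangle$, with $a\neq b$, changes $v$ from $a$ to $b$. It applies only when its *prevail conditions* $\mathbf{prv}$, an assignment to some other variables, hold. A plan is *valid* if it leads from the initial state to the goal. Operators may have non-negative integer costs.

The *size* $N$ is the number of variables plus the number of operators, plus the number of bits in the costs if there are any. We *pad* an instance by adding isolated variables. The bound $s$ is always a constant, on which hidden constants may depend. Logarithms without a base are binary.

The *causal graph* has an edge $p\to v$ if an operator of $v$ has a prevail condition on $p$. It is a *polytree* if it has no undirected cycle, and a *directed tree* if moreover no indegree exceeds one. The *height* of a variable is the number of edges in a longest directed path starting at it, and the *depth* is the largest height. The *local depth* [4] of a solvable instance is the least $\delta$ such that some valid plan changes every variable at most $\delta$ times.

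A *subword* is a subsequence, not necessarily contiguous, and a word *contains* its subwords. We write $x\preceq y$ if there are positions $j_1\le j_2\le\cdots$ with $x_i=y_{j_i}$ for all $i$. This relation is transitive. A word is *reduced* if adjacent letters always differ. For reduced $x$, the relation $x\preceq y$ says exactly that $x$ is a subword of $y$.

A *walk* of $v$ is a sequence of its operators that, ignoring prevail conditions, is applicable from the initial value of $v$ and ends at its goal value, if it has one. The *trace* of the walk is the word of values it visits, including the first. Its *demand* on a parent $p$ is the word of values that its successive operators require of $p$. The following principle underlies the algorithms of [2, 3, 12].

**Lemma 2.1.** *In a polytree instance, a family of walks, one per variable, can be interleaved into a valid plan if and only if, on every edge $p\to v$,*
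$$\text{demand of } v \text{ on } p\ \preceq\ \text{trace of } p. \tag{1}$$

*Proof.* Necessity is clear. For sufficiency, use induction on the number of edges. If there are none, concatenate the walks. Otherwise remove an edge $p\to v$ and the prevail conditions that give rise to it. The instance splits into two independent parts, one containing $p$ and one containing $v$. By induction they have plans $\pi_p$ and $\pi_v$. Execute $\pi_v$, and before each action of $v$ that needs a value of $p$, advance $\pi_p$ until $p$ is at the position given by (1). Then finish $\pi_p$. ∎

We call a family of walks that satisfies (1) a *solution*. A *gadget below $p$* is a polytree instance in which one variable has an additional, external parent $p$. Its depth is measured with $p$ included. Its solutions need only satisfy (1) on internal edges, and a solution is *compatible* with a walk of $p$ if (1) also holds on the external edge.

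A gadget *forces* a word $u$ if it has a solution and every solution has demand $u$ on $p$. Attaching such a gadget imposes exactly the constraint $u\preceq\text{trace of }p$.

We use ETH in the following form, which the sparsification lemma provides [10]: for some $\eta>0$, 3-SAT on $m$ clauses cannot be decided in time $O(2^{\eta m})$. In particular, ETH implies that no NP-hard problem is solvable in time $2^{N^{o(1)}}$.

## 3 Main result

Throughout this section $s\ge3$ and $r=s-1$.

The idea is to constrain a variable from both sides. Its parents confine its trace to the subwords of a long word $z$. Each of its children asks for one short subword. For a suitable $z$, requests of length $O(M)$ leave $z$ itself as the only possible trace, although $z$ has length about $M^r$. Each step of this trace can make a request to a further parent. Thus one level of the graph raises the length of the requests to roughly the power $r$. Figure 1 shows the resulting shape.

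```
        flags ──► y ◄── literal variables
                  │
                  ▼
        flags ──► •
            ┌─────┴─────┐
            ▼           ▼
  flags ──► •    ...    • ◄── flags
           ...         ...
```
*Figure 1. The causal graph of the reduction. The variable $y$ checks the formula.*

Let $z=z_0z_1\cdots z_k$ be reduced, with $k\geq1$. Consider the reduced subwords $z'$ of $z$ that begin with the letter $z_0$ and end with the letter $z_k$. A set $T$ of words is a *test set* for $z$ if $z'=z$ is the one and only such subword that satisfies $t\preceq z'$ for all $t\in T$.

A *flag* is a binary variable with initial value $0$, no goal, and a single operator $0\to1$ without prevail conditions. For flags $f_1,\dots,f_k$, put
$$\Phi_i=\{f_1=\dots=f_i=1,\ f_{i+1}=\dots=f_k=0\}.$$
The *script* for $z$ and a test set $T$ consists of:

1. a variable $y$ with initial value $z_0$ and goal $z_k$, and $k$ new flags;
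2. the operators $\langle\Phi_i,\ y:z_{i-1}\to z_i\rangle$ for $1\le i\le k$, called *steps*;
3. for each $t\in T$, a separate gadget below $y$ that forces $t$.

Its causal graph is a polytree.

**Lemma 3.1.** *The script has a solution, and in every solution $y$ performs exactly the steps $1,\dots,k$, in this order.*

*Proof.* Flags never return to $0$, so the indices of the steps performed do not decrease. A step cannot immediately follow itself, so they strictly increase. Hence the trace of $y$ is a reduced subword of $z$ from $z_0$ to $z_k$. The gadgets and the definition of a test set make it equal to $z$. Conversely, the walk with all $k$ steps satisfies (1) when every flag has trace $01$ and every gadget is given any of its solutions. ∎

Suppose that $1\le|u|\le k$. Adding the prevail condition $p=u_i$ to step $i$, for each $i\le|u|$, turns the script into a gadget that forces $u$. Its depth is at most one more than the largest depth of a gadget used for $T$.

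We need two kinds of test set. The first is the parity argument of [6]. If $z=z_0\cdots z_k=0101\cdots$ and $k\ge2$, then
$$\{z_1\cdots z_{k-1}\}\ \text{ is a test set for } z. \tag{2}$$
Indeed, a reduced subword that begins with $z_0$ equals a prefix of $z$. The test makes this prefix reach position $k-1$, and the last letter makes it reach position $k$. For $k=1$ the empty set is a test set. By induction, every word of length $k$ is forced by a gadget of depth at most $k$.

The second kind gives much faster growth. For $M\ge2$, let $Z_0=0$ and $T_0=\{0\}$. For each letter $j=1,\dots,r$, define
$$Z_j=(Z_{j-1}\,j)^{M-1}Z_{j-1},\qquad T_j=\{(0j)^i\,t\,(j0)^{M-1-i}\ :\ t\in T_{j-1},\ 0\le i<M\}.$$
These words begin and end with $0$ and alternate between $0$ and nonzero letters, so they are reduced. The word $Z_j$ has length $2M^j-1$. The set $T_j$ has $M^j$ words, each of length $2j(M-1)+1$.

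**Lemma 3.2.** *The word $Z_j$ contains every word of $T_j$, and no other subword of $Z_j$ does. In particular, $T_r$ is a test set for $Z_r$.*

*Proof.* The case $j=0$ is trivial. For $j>0$, we embed $(0j)^it(j0)^{M-1-i}$ by using all $M-1$ letters $j$, placing $t$ in copy $i+1$ of $Z_{j-1}$, and taking one $0$ from every other copy.

A subword of $Z_j$ that contains all of $T_j$ keeps all $M-1$ letters $j$. It therefore has the form $x_0\,j\,x_1\cdots j\,x_{M-1}$, where each $x_i$ is a subword of $Z_{j-1}$. An embedding of $(0j)^it(j0)^{M-1-i}$ uses every $j$, so it places $t$ inside $x_i$. Thus $x_i$ contains all of $T_{j-1}$, and $x_i=Z_{j-1}$ by induction. ∎

Set $L_j=(2r)^{r^j+2}$. Note that $L_j\ge2^{r^j}$ and $L_{j+1}\le L_j^r$.

**Lemma 3.3.** *Every nonempty word of length at most $L_j$ is forced by a gadget of domain size $s$ and depth at most $j+L_0$. The gadget can be built in time $L_j^{O(1)}$.*

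*Proof.* For $j=0$, use (2). To pass from $j$ to $j+1$, take the script for $Z_r$ and $T_r$ with $M=L_j/(2r)$. The tests have length $2r(M-1)+1\le L_j$, so induction provides their gadgets. The number of steps is
$$2M^r-2\ \ge\ M^r=(2r)^{r^{j+1}+r}\ \ge\ L_{j+1},$$
which is enough to force any word of length at most $L_{j+1}$.

Let $n_j$ be the largest number of scripts in a gadget of level $j$. Then $n_0\le L_0$ and $n_{j+1}\le1+L_j^rn_j$. Since $\sum_{i<j}\log L_i=O(\log L_j)$, we get $n_j=L_j^{O(1)}$. Each of these scripts has at most $2L_j^r$ steps and as many flags. ∎

**Proposition 3.4.** *Given $j\geq0$ and a 3-CNF formula $F$ with $m$ clauses, we can build a polytree instance that is solvable if and only if $F$ is satisfiable. It has domain size $s$ and depth at most $j+L_0+1$, and it is built in time $(L_j+m)^{O(1)}2^{3m/L_j}$. One of its variables changes $L_j$ times in every valid plan.*

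*Proof.* Let $k=L_j$. Take the script for the alternating word with $k$ steps and the test set (2), and force the single test by Lemma 3.3. As in [6], add two flags $v_x$ and $v_{\bar x}$ for each variable $x$ of $F$.

Divide the clauses into $k$ groups, possibly empty, of at most $\lceil m/k\rceil$ clauses each. Replace step $i$ by one copy for each assignment $\sigma$ to the variables of group $i$ that satisfies this group. The copy has the additional prevail conditions $v_x=\sigma(x)$ and $v_{\bar x}=1-\sigma(x)$ for each $x$ in the group. There are at most $8^{\lceil m/k\rceil}$ copies per step, which gives the bound on the time.

The proof of Lemma 3.1 shows that a valid plan uses exactly one copy of each step. No plan visits both $(v_x,v_{\bar x})=(1,0)$ and $(v_x,v_{\bar x})=(0,1)$. So the $k$ chosen assignments agree, and together they satisfy $F$. Conversely, given a satisfying assignment, set the flags $v_x,v_{\bar x}$ accordingly and solve the script with the matching copies. ∎

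We now show that no construction grows faster.

**Lemma 3.5.** *Let $B,q\ge1$. Every word $w$ over $q$ letters has a subword $w'$ of length at most $qB^{q-1}$ such that $x\preceq w$ and $|x|\le B$ imply $x\preceq w'$.*

*Proof.* For $q=1$, keep one letter of $w$ if there is any. For $q>1$, repeatedly cut off the shortest prefix in which all $q$ letters occur. This gives
$$w=w_1c_1\cdots w_\ell c_\ell\, w_{\ell+1},$$
where the $c_i$ are letters, each $w_ic_i$ uses all letters, and each $w_i$ misses one.

If $\ell\ge B$, keep one occurrence of each letter in each of the first $B$ blocks $w_ic_i$. The result has length $qB$ and contains every word of length at most $B$.

If $\ell<B$, keep the $c_i$ and shorten each $w_i$ by induction. A word $x\preceq w$ with $|x|\le B$ splits into powers of the $c_i$ and pieces $x_i\preceq w_i$ of length at most $B$, so $x\preceq w'$. The length is at most $B(q-1)B^{q-2}+B-1\le qB^{q-1}$. ∎

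Set $B_h=s^{3r^h-2}$. Then $B_0=s$, and $B_{h+1}\ge s^2B_h^r$ because $r\ge2$.

**Proposition 3.6.** *Every solvable polytree instance has a cost-optimal plan in which each variable of height $h$ changes at most $B_h$ times. At depth $d$, cost-optimal planning takes time $N^{O(B_d)}$. On directed trees it takes time $2^{O(B_d)}N^{O(1)}$.*

*Proof.* Start from an optimal solution and treat the variables in order of increasing height. At height $0$, delete closed subwalks until at most $s-1$ operators remain.

Let $v$ have height $h+1$. Its children have been treated, so their demands have length at most $B_h$. In the trace of $v$, mark the two ends and the at most $sB_h^r$ positions given by Lemma 3.5. Between consecutive marks, delete closed subwalks until at most $s-1$ operators remain. The new walk has length at most
$$(s-1)(sB_h^r+1)\le s^2B_h^r\le B_{h+1}.$$
The marked word is $\preceq$ the new trace, so (1) still holds on edges leaving $v$. The new demands of $v$ are subwords of the old ones, so (1) still holds on edges entering $v$. The cost has not increased.

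It remains to choose, for each variable, one of at most $(N+1)^{B_d}$ walks, subject to the pairwise constraints (1). These constraints form a forest, so dynamic programming finds a cheapest choice, or shows that none exists, in time $N^{O(B_d)}$.

In a directed tree, keep only the cheapest among operators that differ only in cost. A variable then has at most $s(s-1)(s+1)<s^3$ operators, and hence at most $s^{3B_d}$ candidate walks. ∎

**Theorem 3.7.** *Fix $s\ge3$, and consider polytree instances of domain size $s$.*

*(a) For every real constant $c$, plan existence at depth at most $\log_{s-1}\log N+c$ is NP-complete.*

*(b) If $g(N)\to\infty$, cost-optimal planning at depth at most $\log_{s-1}\log N-g(N)$ takes time $2^{N^{o(1)}}$.*

*(c) The largest local depth of a solvable instance of depth at most $d$ is $2^{\Theta((s-1)^d)}$.*

*(d) Cost-optimal planning at depth $d$ takes time $N^{2^{O((s-1)^d)}}$. Under ETH there is $\varepsilon>0$ such that, for every sufficiently large fixed $d$, plan existence at depth at most $d$ cannot be decided in time $O\big(N^{2^{\varepsilon(s-1)^d}}\big)$.*

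*Proof.* (a) At this depth $B_d\le s^{3r^c\log N}=N^{O(1)}$, so the problem is in NP. For hardness, apply Proposition 3.4 with the least $j$ such that $L_j\ge m$, where $m\geq2$. As $L_j\le\max(L_0,m^r)$, the reduction is polynomial. The depth is at most $\log_r\log m+L_0+2$. Pad until $N\ge m^e$, for a constant $e\ge r^{L_0+2-c}$. The depth is then at most $\log_r\log N+c$.

(b) Here $B_d\le s^{3r^{-g(N)}\log N}=N^{o(1)}$.

(c) The upper bound is $B_d$. For the lower bound, apply Proposition 3.4 to a satisfiable formula with $j=d-L_0-1$.

(d) The algorithm is that of Proposition 3.6. Take $j=d-L_0-1$ again. An algorithm with running time $O(N^e)$, where $e\ge1$, decides 3-SAT in time $m^{O(1)}2^{3em/L_j}$. Hence ETH gives
$$e\ \ge\ \eta L_j/3\ \ge\ (\eta/3)\,2^{r^{d-L_0-1}},$$
and we may take $\varepsilon=r^{-L_0-2}$. ∎

## 4 Restricting the indegree

Scripts have many parents. We first show that, for plan existence, few parents and small depth together make the problem easier. The patterns in the proof are a special case of the standard representation of subword-closed languages [1].

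**Proposition 4.1.** *For fixed $s$, plan existence on polytrees of depth $d\ge1$ and indegree at most $\kappa$, where $\kappa\ge2$, can be decided in time $2^{\kappa^{O(d)}}N^{O(1)}$.*

*Proof.* A *pattern* is a nonempty sequence $Q=(S_1,\dots,S_\ell)$ of nonempty sets of values. A word *fits* $Q$ if it lies in $S_1^*\cdots S_\ell^*$. If $y$ fits $Q$ and $x\preceq y$, then $x$ fits $Q$.

Suppose the parents $p_1,\dots,p_k$ of $v$ have patterns $Q_1,\dots,Q_k$ of lengths $\ell_1,\dots,\ell_k$. A *cell* is a tuple $\mathbf i$ with $1\le i_j\le\ell_j$; for $k=0$ there is one cell. An operator of $v$ is *enabled* in $\mathbf i$ if, for each $j$, any value it requires of $p_j$ lies in set number $i_j$ of $Q_j$. Define a digraph $H$ on pairs (cell, value of $v$), with two kinds of arc:

- $(\mathbf i,a)\to(\mathbf i,b)$, if an operator $a\to b$ is enabled in $\mathbf i$;
- $(\mathbf i,a)\to(\mathbf i',a)$, if $\mathbf i'$ is $\mathbf i$ with one coordinate increased by one.

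Consider the paths in $H$, with repeated vertices allowed, that start at the initial value in cell $(1,\dots,1)$ and end at a value permitted by the goal. They describe exactly the walks of $v$ whose demands fit $Q_1,\dots,Q_k$. Call these walks *admissible*.

Each strongly connected component of $H$ lies within one cell, so it can be viewed as a set of values. The components met by such a path thus form a pattern, which we call *derived* from $Q_1,\dots,Q_k$. Its length is at most $s(1+\sum_j(\ell_j-1))$. Two facts follow.

1. The trace of every admissible walk fits some derived pattern.
2. Given finitely many words that fit one derived pattern, there is an admissible walk such that all of them are $\preceq$ its trace. To obtain it, follow the path that gave the pattern and tour each component sufficiently often.

Consequently, the instance is solvable if and only if every variable can be given a pattern derived from those of its parents. Given a solution, choose the patterns from sources to sinks by fact 1 and condition (1). Given the patterns, choose the walks from sinks to sources by fact 2, applied to the demands of the children.

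By induction from the sources, all these patterns have length at most $\ell=(s\kappa)^{d+1}$. So each variable has at most $2^{s\ell}$ candidates. There is one constraint for each variable, involving it and its parents. It can be tested by a search in $H$, which has at most $s\ell^\kappa$ vertices, keeping track of the position in the candidate pattern. The incidence graph of variables and constraints is a forest, because the causal graph is a polytree. Dynamic programming therefore takes time $2^{O(s\ell\kappa)}N^{O(1)}$. ∎

The remaining constructions use *pulse variables*. The values of such a variable are $0$ and some letters, and its initial and goal values are $0$. Its operators come in pairs $0\to x$, $x\to0$, called *$x$-pulses*. The *word* of its walk is the sequence of letters visited.

A pulse *reads* a letter $x'$ from a pulse variable $p$ if its first operator requires $p=x'$ and its second requires $p=0$. Suppose that, for each $x$, all $x$-pulses of a variable read from the same parents. Its demand on $p$ then has the form $x_1'0x_2'0\cdots$. So (1) says exactly that the letters read from $p$ form a subword of the word of $p$.

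We reduce from two NP-complete problems on words $w_1,\dots,w_m\in\{a,b\}^+$ and an integer $K$. The first asks for a common subword of length at least $K$ [13]. The second asks for a word of length at most $K$ that contains every $w_i$ [14, 15]. Let $n$ be the total length of the words. We may assume that $n\geq4$ and $1\le K\le n$.

**Proposition 4.2.** *For $2\le q\le n$, the common subword problem reduces to plan existence on ternary polytrees of indegree at most $2q$ and depth $O(\log\log n+\log_qn)$. The time is bounded by a polynomial in $n$ that does not depend on $q$.*

*Proof.* A *supplier* of a language $W$ is an instance with a distinguished pulse variable whose words, over all solutions, are exactly those of $W$. Write ${\downarrow}w$ for the set of subwords of $w$.

For a single letter $x$, the set ${\downarrow}x$ is supplied by the clause gadget of [6]. It has one flag $f$, and the operators $0\to x$ and $x\to0$ require $f=0$ and $f=1$ respectively.

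Now let $p_1,\dots,p_k$, with $k\le q$, supply languages $W_1,\dots,W_k$ that are closed under subwords. A variable whose $x$-pulse reads $x$ from all the $p_i$ supplies their intersection.

To supply the concatenation $W_1\cdots W_k$, take $k$ flags and a new pulse variable. For each $i$ and $x$, give it an $x$-pulse that reads $x$ from $p_i$, with $\Phi_i$ added to both operators. In a solution the indices $i$ do not decrease. So two operators of index $i$ that leave $0$ are separated by one of index $i$ that returns to $0$. The letters entered with index $i$ therefore form a subword of the word of $p_i$. Conversely, every word of $W_1\cdots W_k$ can be produced one factor at a time.

Balanced trees of these operations supply ${\downarrow}w$ for any $w$ with $1\le|w|\le n$, and also $\bigcap_i{\downarrow}w_i$. They have polynomial size, indegree at most $2q$ and depth $O(\log_qn)$.

Say that a gadget below a pulse variable $p$ *requires* $w$ if it has a compatible solution exactly when the word of $p$ contains $w$. By mutual recursion we build gadgets $R(w)$ requiring $w$, and $A(\ell)$ requiring $a^\ell$.

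- **$R(w)$.** Take a variable $y$ with two $a$-pulses. One reads $a$, and the other reads $b$, from both $p$ and a supplier of ${\downarrow}w$. Put $A(|w|)$ below $y$. Then $y$ must read a subword of $w$ of length at least $|w|$, that is, $w$ itself.
- **$A(\ell)$ for $\ell\le5$.** Lemma 3.1 of [6] gives a directed path of $2\ell-1$ binary variables whose first variable rises from $0$ to $1$ at least $\ell$ times in every valid plan, and exactly $\ell$ times in some valid plan. Let its rise require $p=a$ and its fall require $p=0$.
- **$A(\ell)$ for $\ell\ge6$.** Let $k=\lceil\sqrt\ell\,\rceil$, and write $\ell=\ell_1+\dots+\ell_k$ with $1\le\ell_i\le k$. Take a variable $y$ whose $a$-pulse reads $a$ from $p$, and whose $b$-pulse reads $b$ from a supplier of ${\downarrow}b^{k-1}$. Below $y$ put $R(b^{i-1}a^{\ell_i}b^{k-i})$ for $1\le i\le k$. The word of $y$ must have exactly $k-1$ letters $b$. They cut it into $k$ blocks, and block $i$ must have at least $\ell_i$ letters $a$. The word $a^{\ell_1}b\cdots b\,a^{\ell_k}$ meets all these conditions, so the gadget requires $a^\ell$.

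In the last case the lengths fall from $\ell$ to at most $2k-1<2\sqrt\ell+1<\ell$. For large $\ell$ this is at most $\ell^{2/3}$. So the recursion has $O(\log\log n)$ levels, and the product of the branching factors is polynomial in $n$.

Finally, put $A(K)$ below a supplier of $\bigcap_i{\downarrow}w_i$. The instance is solvable if and only if some common subword has at least $K$ letters $a$. To count both letters, insert between the supplier and $A(K)$ one variable with two $a$-pulses, reading $a$ and $b$ respectively. The instance is now solvable if and only if some common subword has length at least $K$.

No edge enters a supplier from outside. A directed path therefore has $O(\log_qn)$ edges within a supplier, followed by $O(\log\log n)$ others. ∎

**Theorem 4.3.** *Fix $s\ge3$. Let $\kappa(N)\ge4$ be an integer function computable in time polynomial in $N$, and put*
$$D(N)=\log\log N+\frac{\log N}{\log\kappa(N)}.$$
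*For polytrees of domain size $s$ and indegree at most $\kappa(N)$, plan existence is NP-hard at depth $O(D(N))$. It can be decided in time $2^{N^{o(1)}}$ at depth $o(D(N))$.*

*Proof.* Choose an integer $e$ such that $N=n^e$ bounds the size in Proposition 4.2 for every $q$. Apply that proposition with $q=\min(n,\lfloor\kappa(N)/2\rfloor)$, and pad to size $N$. The depth is $O(D(N))$.

If $d\le\varepsilon D(N)$, then $d\le2\varepsilon\log\log N$ or $d\le2\varepsilon\log N/\log\kappa(N)$. Use Proposition 3.6 in the first case and Proposition 4.1 in the second. When $\varepsilon=o(1)$, both take time $2^{N^{o(1)}}$. ∎

Thus, under ETH, hardness of plan existence at constant indegree needs logarithmic depth. Costs change this, because they can limit the use of a letter without the help of any parent. From now on, pulse variables have the values $0,a,b,c$. The cost of a pulse is charged to its first operator, and unspecified costs are zero.

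**Lemma 4.4.** *Let $w\in\{a,b,c\}^+$ have length at most $n$, and let $\gamma\ge1$ be an integer. In polynomial time we can build a gadget $G(w,\gamma)$ below a pulse variable $p$, and a number $C$, such that:*

*(i) if the word of $p$ contains $w$, there is a compatible solution of cost $C$;*

*(ii) every compatible solution costs at least $C$, and at least $C+\gamma$ if the word of $p$ does not contain $w$.*

*Together with $p$, the gadget is a directed tree of domain size $4$ and depth $O(\log\log n)$. Its costs are at most $\gamma n^{O(1)}$.*

*Proof.* If $w=x$ or $w=xx'$, use one variable that must traverse a path of one or three operators, with demand $x$ or $x0x'$ respectively. Take $C=0$.

For $|w|\ge3$ we define a pulse variable $y$, a number $\beta$ and a set of tests.

*Case 1: $w$ uses all three letters.* Each pulse of $y$ reads its own letter from $p$ and costs $\gamma$. Let $\beta=|w|$. The three tests are obtained from $w$ by erasing all occurrences of one letter. A word that contains the tests has at least as many occurrences of each letter as $w$. If it has length $\beta$, its three two-letter projections equal those of $w$. These projections determine the order of any two occurrences, so the word is $w$.

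*Case 2: $w$ misses a letter, say $c$.* Split $w=u_1\cdots u_k$ as specified below. The $a$-pulse and the $b$-pulse of $y$ read their own letters from $p$. The $c$-pulse reads nothing and costs $\gamma$. Let $\beta=k-1$, and take the tests $c^{i-1}u_ic^{k-i}$ for $1\le i\le k$. A word that contains the tests has at least $\beta$ letters $c$. If it has exactly $\beta$, then its $i$-th block contains $u_i$, so the letters read from $p$ contain $w$.

In both cases, if the word of $y$ contains all tests, then $y$ pays at least $\beta\gamma$. It pays at least $(\beta+1)\gamma$ if, in addition, the word of $p$ does not contain $w$. Moreover, the word $w$ in Case 1, or $u_1c\cdots c\,u_k$ in Case 2, contains all tests, costs $\beta\gamma$ and reads exactly $w$.

For each test $t$, put $G(t,(\beta+1)\gamma)$ below $y$, and let $C_t$ be its number. Set $C=\beta\gamma+\sum_tC_t$. The previous paragraph gives (i). It also gives (ii) when the word of $y$ contains all tests. If that word misses a test, the gadgets below $y$ alone cost at least $\sum_tC_t+(\beta+1)\gamma=C+\gamma$.

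It remains to specify the split. For $\ell=|w|\ge4$, take $k=\lceil\sqrt\ell\,\rceil$ blocks of length at most $\lceil\ell/k\rceil$. The tests have length at most $k-1+\lceil\ell/k\rceil$, which is less than both $\ell$ and $2\sqrt\ell+1$.

For $\ell=3$, suppose first that two adjacent letters differ. Split $w$ into that pair and the remaining letter. One test has length two, and the other falls under Case 1, which yields tests of length two. If instead $w=xxx$, split it into single letters. The tests $xcc$, $cxc$ and $ccx$ are of the kind just treated.

Case 1 shortens the word and never occurs twice in a row. So the recursion terminates, and large lengths fall from $\ell$ to at most $\ell^{2/3}$ every two levels. There are $O(\log\log n)$ levels. The branching factor and the cost multiplier $\beta+1$ are at most $\ell+1$ at each level, so their products are polynomial in $n$. ∎

**Theorem 4.5.** *Fix $s\ge4$, and consider directed trees of domain size $s$. Deciding whether some valid plan meets a given cost bound is NP-hard at depth $O(\log\log N)$, even with polynomially bounded costs. At depth $d$ the problem can be solved in time $2^{2^{2^{O(d)}}}N^{O(1)}$. Under ETH it cannot be solved in time $2^{2^{2^{o(d)}}}N^{O(1)}$.*

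*Proof.* Take a pulse variable without parents whose pulses cost $1$. Below it put the gadgets $G(w_i,K+1)$, with numbers $C_i$, and pad so that $N\ge n$. By Lemma 4.4, a valid plan of cost at most $K+\sum_iC_i$ exists if and only if some word of length at most $K$ contains every $w_i$. This proves hardness.

The algorithm is that of Proposition 3.6. For $d=O(\log\log N)$ we have $2^{2^{2^{o(d)}}}\le2^{N^{o(1)}}$, so the faster running time would contradict ETH. ∎

## 5 Concluding remarks

Under ETH, three values are necessary for hardness at these depths. A binary trace with $h$ changes covers every demand of length $h$, and dropping the last two operators of a binary walk preserves its final value. By induction, a binary variable of height $h$ needs at most $h+1$ changes. Binary polytree planning therefore takes time $N^{O(d+1)}$, which is subexponential at depth $N^{o(1)}$. So the long path in [6] is unavoidable for binary variables, while one more value reduces the necessary depth to $\log\log N$.

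Our bounds are asymptotic, and we have not optimized the constant $L_0$, which is $64$ for ternary variables. They say little about small depths such as two or three.

Two questions remain. We do not know whether Theorem 4.5 holds with three values. We also do not know the depth at which plan existence becomes hard when the number of prevail conditions is bounded but the indegree is not. For ternary variables and four prevail conditions, Theorems 3.7 and 4.3 place it, under ETH, between $\log\log N-O(1)$ and $O(\log N)$.
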